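\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\F}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\D}[1]{\langle #1\rangle}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\SD}{\mathrm{SD}}
\newcommand{\Fin}{\mathrm{Fin}}
\newcommand{\C}{\mathcal C}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\w}[1]{\mathit{#1}}

\title{Interval Temporal Logics over Strongly Discrete Linear Orders:\\
How Many Proposition Letters Does Hardness Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over strongly discrete linear orders, exactly 44 fragments of Halpern and Shoham's interval temporal logic are decidable. They lie among the 62 fragments of \F{A\ov AB\ov B} and of its mirror image, whose known lower bounds use an unbounded supply of proposition letters. We classify these 62 fragments for every fixed number of letters. A single letter suffices for the lower bounds of 40 decidable fragments and for all 18 undecidable ones, and with no letters satisfiability is in P. The other four fragments, which include the right neighborhood logic \F{A}, behave differently. They are NEXPTIME-complete in general, but EXPTIME-complete for every fixed positive number of letters. Their NEXPTIME-hardness already holds with $\varepsilon\log n$ letters in formulas of length $n$, and it fails with $o(\log n)$ letters unless NEXPTIME is contained in deterministic time $2^{2^{n^\delta}}$ for every $\delta>0$. The same classification holds over the natural numbers, except for the three fragments that become decidable there; these are non-primitive recursive already with one letter.
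\end{abstract}

\section{Introduction}

Interval temporal logics evaluate formulas over stretches of time. The reference system is Halpern and Shoham's logic HS~\cite{HS91}, which has one modality for each of Allen's relations between intervals~\cite{Allen83}. Its satisfiability problem is undecidable, and much work has gone into the fragments obtained by discarding modalities~\cite{ECAI12,SD12,TCS14} or by restricting the Boolean structure of formulas~\cite{Horn17}. This paper is about a third resource, the number of proposition letters.

We work over strongly discrete linear orders, where Bresolin, Della Monica, Montanari, Sala, and Sciavicco~\cite{SD12,TCS14} completed the classification by modalities. Every decidable fragment is one of the 62 expressively different fragments of \F{A\ov AB\ov B} and of its mirror image \F{A\ov AE\ov E}. Up to mirror images, the status of these is as follows:
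\begin{inparaenum}[\it (i)]
\item the fragments of \F{B\ov BL\ov L} are NP-complete;
\item \F{A}, \F{A\ov L}, and \F{A\ov A} are NEXPTIME-complete, with the lower bound from~\cite{BMS07};
\item the fragments between \F{AB} or \F{A\ov B} and \F{AB\ov B\,\ov L} are EXPSPACE-complete, with the lower bounds from~\cite{ECAI12,MPSS10};
\item the fragments containing \F{AE} or \F{A\ov E} are undecidable, a result of~\cite{SD12} that sharpens~\cite{MPS10}.
\end{inparaenum}
Over $\N$, the fragments \F{\ov AB}, \F{\ov A\,\ov B}, and \F{\ov AB\ov B} become decidable, with non-primitive recursive complexity, and the others keep their status.

The reductions behind these bounds spend fresh letters on states, counters, tiles, or bits. In many modal and temporal logics this can be avoided, because one letter, or even none, can simulate many~\cite{DS02,Halpern95,RS18}. As far as we know, the question has not been settled for the fragments above. We prove the following results:
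\begin{inparaenum}[\it (i)]
\item \F{AE} and \F{A\ov E} are undecidable with a single letter $p$, even if $\D Ep$ (resp., $\D{\ov E}p$) is the only subformula headed by the second modality (Section~\ref{sec:undec});
\item \F{A}, \F{A\ov L}, and their mirror images drop from NEXPTIME-complete to EXPTIME-complete for every fixed positive number of letters (Section~\ref{sec:exp});
\item logarithmically many letters restore NEXPTIME-hardness for these four fragments, and all the other decidable fragments keep their complexity with one letter (Section~\ref{sec:hard});
\item the non-primitive recursive and undecidability bounds that are specific to $\N$ also hold with one letter (Section~\ref{sec:nat}).
\end{inparaenum}
One letter is optimal, as letter-free satisfiability is in P. The logarithmic bound is optimal under the assumption stated after Theorem~\ref{thm:log}. We do not study bounded-letter versions of the fragments outside the 62, which are undecidable with unboundedly many letters~\cite{Dark11,MM11}.

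Several ingredients come from earlier work. We represent labels by chains of auxiliary points, as Halpern does for modal logics~\cite{Halpern95}. This attaches information to points only, whereas the known reductions label intervals, so the reductions have to be redesigned. Ours describe runs of faulty counter automata by matching increments with decrements, as Demri and Lazi\'c do on data words~\cite{DL09}. The closest precedent for the drop in complexity is the theorem of Lutz and Sattler that Boolean modal logic is NEXPTIME-complete, but EXPTIME-complete with boundedly many relations~\cite{LS02} (see also~\cite{LSW01}). We borrow their observation that boxes over a fixed family of complementary relations generate only polynomially many global constraints. On a linear order these constraints accumulate over time, and points cannot always be duplicated; Section~\ref{sec:exp} deals with both difficulties.

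\section{HS and its Bounded-Letter Fragments}

A linear order is \emph{strongly discrete} if only finitely many points lie between any two. Up to isomorphism, such an order is finite or is one of $\N$, $\Z^-$ (the negative integers), and $\Z$. We write $\Fin$ for the class of finite orders and $\SD$ for that of all strongly discrete ones. Throughout, $\C$ ranges over the five classes $\Fin$, $\N$, $\Z^-$, $\Z$, and $\SD$.

An \emph{interval} is a pair $[x,y]$ with $x<y$, and a \emph{model} assigns a set of intervals to each proposition letter. Formulas of the fragment \F{X_1\ldots X_h} are built from $\top$ and letters by $\neg$, $\vee$, and the modalities $\D{X_i}$. The formula $\D X\psi$ holds over $[x,y]$ if $\psi$ holds over some interval of the following form:
\[
\begin{array}{lll@{\qquad\qquad}lll}
A: & [y,z], & y<z; & \ov A: & [z,x], & z<x;\\
B: & [x,z], & x<z<y; & \ov B: & [x,z], & y<z;\\
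E: & [z,y], & x<z<y; & \ov E: & [z,y], & z<x;\\
L: & [z,z'], & y<z<z'; & \ov L: & [z,z'], & z<z'<x.
\end{array}
\]
We put $[X]\psi=\neg\D X\neg\psi$ and write $|\varphi|$ for the number of symbols of $\varphi$. A formula is \emph{satisfiable} over $\C$ if it holds over some interval of some model based on an order in $\C$. Since $\D L\psi\equiv\D A\D A\psi$ and $\D{\ov L}\psi\equiv\D{\ov A}\D{\ov A}\psi$, we omit $L$ in the presence of $A$, and $\ov L$ in the presence of $\ov A$. The \emph{mirror image} of a fragment is obtained by exchanging $A,L,B,\ov B$ with $\ov A,\ov L,E,\ov E$. Mirroring preserves satisfiability if $\N$ and $\Z^-$ are exchanged too.

\begin{definition}
For a fragment $\mathcal F$ and $k\ge0$, $\Sat_k(\mathcal F,\C)$ is the problem of deciding whether a given $\mathcal F$-formula with at most $k$ distinct letters is satisfiable over $\C$.
\end{definition}

Hardness always refers to polynomial-time many-one reductions. The third column of Table~\ref{tab:main} is Theorem~1 of~\cite{SD12}, from which we use only the upper bounds. Sections~\ref{sec:undec}--\ref{sec:hard} prove the next two theorems.

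\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|l|l|}
\hline
\bf Fragments (with mirror images) & \bf No. & \bf Unboundedly many letters & \bf $k\ge1$ letters\\
\hline
contained in \F{B\ov BL\ov L} & 27 & NP-complete & NP-complete\\
\F{A}, \F{A\ov L} & 4 & NEXPTIME-complete & \bf EXPTIME-complete\\
\F{A\ov A} & 1 & NEXPTIME-complete & NEXPTIME-complete\\
from \F{AB} or \F{A\ov B} to \F{AB\ov B\,\ov L} & 12 & EXPSPACE-complete & EXPSPACE-complete\\
from \F{AE} or \F{A\ov E} to \F{A\ov AE\ov E} & 18 & undecidable & undecidable\\
\hline
\end{tabular}
\caption{The 62 fragments over the class of strongly discrete linear orders.}
\label{tab:main}
\end{table}

\begin{theorem}\label{thm:main}
Let $\mathcal F$ be a fragment in Table~\ref{tab:main}. For every fixed $k\ge1$, the status of $\Sat_k(\mathcal F,\SD)$ is given by the last column of the table. The problem $\Sat_0(\mathcal F,\SD)$ is in {\rm P}.
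\end{theorem}

\begin{theorem}\label{thm:log}
Let $\mathcal F$ be one of \F{A}, \F{A\ov L}, \F{\ov A}, \F{\ov AL}, and let $\C$ be any of the five classes.
\begin{compactenum}[\it (i)]
\item Satisfiability over $\C$ of an $\mathcal F$-formula of length $n$ with $k$ letters can be decided in deterministic time $2^{n^{O(2^k)}}$.
\item For every $\varepsilon>0$, satisfiability over $\C$ is {\rm NEXPTIME}-hard for the $\mathcal F$-formulas $\varphi$ with at most $\varepsilon\log_2|\varphi|$ letters.
\end{compactenum}
\end{theorem}

For $k=o(\log n)$, the bound in \textit{(i)} is $2^{2^{n^{o(1)}}}$. Hence $\varepsilon\log n$ cannot be replaced by $o(\log n)$ in \textit{(ii)}, unless $\mathrm{NEXPTIME}\subseteq\mathrm{DTIME}(2^{2^{n^\delta}})$ for every $\delta>0$.

\section{One-Letter Encodings and Undecidability}\label{sec:undec}

We first show how a single letter $p$ can describe a graph with arbitrarily many labels on its nodes. A \emph{point formula} is a Boolean combination of formulas $\D A\psi$. We evaluate point formulas at points: $\D A\psi$ holds at $x$ if $\psi$ holds over some $[x,y]$. Thus a point formula holds over an interval iff it holds at its right endpoint. Let
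\[
m_0=[A]\neg p,\qquad
\w{node}=\D A(p\wedge m_0)\wedge\D A(p\wedge\neg m_0),\qquad
m_{i+1}=\neg\w{node}\wedge\D A(p\wedge m_i).
\]
Whenever a reduction introduces \emph{labels} $a_1,\ldots,a_r$, the symbol $a_i$ abbreviates the point formula $\D A(p\wedge m_{i+1})$, which has length $O(r)$.

An \emph{ordered graph} is a strongly discrete order of nodes, each carrying a set of labels, together with a set of edges that go from smaller to larger nodes. Every model $M$ defines an ordered graph $G(M)$. Its nodes are the points satisfying $\w{node}$, its edges are the $p$-intervals between nodes, and its labels are given by the formulas $a_i$.

\begin{lemma}\label{lem:graph}
Let $G$ be a nonempty ordered graph whose order embeds into some member of $\C$. There is a model $M$ over a member of $\C$ such that $G(M)$ is isomorphic to $G$, no node is the least point of $M$, and every $p$-interval ending at a node is an edge.
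\end{lemma}

\begin{proof}
Immediately after each node $x$, insert new points $x^{r+1}<\cdots<x^1<x^0$. At the ends where the order is bounded, add padding points so as to obtain a member of $\C$ in which no node is the least point. Make $p$ true exactly over the edges of $G$ and, for each node $x$, over $[x^{i+1},x^i]$ for $0\le i\le r$, over $[x,x^0]$ and $[x,x^1]$, and over $[x,x^{i+1}]$ for each label $a_i$ of $x$.

Then $m_0$ holds exactly at the points $x^0$ and at the padding. The nodes of $G$ satisfy $\w{node}$, thanks to $x^0$ and $x^1$. No other point does, since it starts at most one $p$-interval. By induction, for $1\le i\le r+1$ the formula $m_i$ holds exactly at the points $x^i$. So every node has the intended labels.
\end{proof}

In particular, the lemma applies to finite graphs for every $\C$. We use the abbreviations
\[
\Diamond\psi=\D A(\w{node}\wedge\psi),\qquad \Box\psi=\neg\Diamond\neg\psi,\qquad [U]\alpha=\w{node}\wedge\alpha\wedge\Box\alpha .
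\]
For a point formula $\alpha$, $[U]\alpha$ says that the current point is a node and that $\alpha$ holds there and at all later nodes.

A \emph{counter automaton} has finitely many states, counters, and transitions. Each transition has a source state, a target state, and an instruction $\w{inc}\,c$, $\w{dec}\,c$, or $\w{ifz}\,c$ (zero test). In the \emph{incrementing} semantics, counters may grow spontaneously before and after each instruction. Explicitly, with $e_c$ the unit vector of counter $c$, a transition can lead from the vector of natural numbers $v$ to $v'$ iff
\[
\w{inc}\,c:\ v'\ge v+e_c,\qquad
\w{dec}\,c:\ v'\ge v-e_c,\qquad
\w{ifz}\,c:\ v(c)=0\text{ and }v'\ge v .
\]
Given an automaton, a state $q_0$, and a set of states $F$, it is undecidable whether some infinite incrementing run from $(q_0,\bar0)$ visits $F$ infinitely often~\cite[Theorem~2.9]{DL09}. This problem is also the starting point of~\cite{SD12}, where whole configurations are written down and related by several interval letters. We write down only the transitions.

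Fix a state $q_f$ and add a dummy transition $\w{halt}$, with source $q_f$ and neither instruction nor target. A \emph{path} is a sequence $(\delta_j)_{j\in J}$ of transitions, indexed by a nonempty convex set $J\subseteq\Z$, such that the target of $\delta_j$ is the source of $\delta_{j+1}$, and $\delta_j=\w{halt}$ iff $j$ is the greatest element of $J$. A \emph{run} along it is a sequence of vectors $(v_j)_{j\in J}$ such that each $\delta_j\neq\w{halt}$ can lead from $v_j$ to $v_{j+1}$. The run is \emph{clean} if for all $j\in J$ and all $c$ there is $j'\ge j$ with $v_{j'}(c)=0$.

\begin{definition}
A path is \emph{matched} if there is an injective map $\mu$ that sends each position $j$ with an instruction $\w{inc}\,c$ to a position $\mu(j)>j$ with instruction $\w{dec}\,c$, in such a way that no $\w{ifz}\,c$ occurs between $j$ and $\mu(j)$.
\end{definition}

\begin{lemma}\label{lem:match}
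(i) A matched path with $J\ne\Z$ has a run, which starts with $\bar0$ if $J$ has a least element. (ii) A path that has a clean run is matched.
\end{lemma}

\begin{proof}
\textit{(i)} Let $v_j(c)$ be the number of positions $i<j$ with instruction $\w{inc}\,c$ and $\mu(i)\ge j$. It is finite, because $J$ is bounded on one side and $\mu$ is injective. It grows by one at $\w{inc}\,c$, drops by at most one at $\w{dec}\,c$, and is otherwise unchanged. It is zero at every $\w{ifz}\,c$ and at the first position.

\textit{(ii)} If $\delta_j$ increments $c$, let $\mu(j)$ be the least $j'>j$ such that $\delta_j\cdots\delta_{j'}$ contains equally many increments and decrements of $c$. We have $v_l(c)\ge1$ for $j<l\le\mu(j)$, and for all $l>j$ if $\mu(j)$ is undefined. So $\mu(j)$ exists by cleanness, and no $\w{ifz}\,c$ lies between $j$ and $\mu(j)$. By minimality, $\delta_{\mu(j)}$ decrements $c$. If $j<i$ and $\mu(j)=\mu(i)$, then $\delta_j\cdots\delta_{i-1}$ is already balanced, against the minimality of $\mu(j)$.
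\end{proof}

We now describe matched paths in \F{AX}, for $X\in\{E,\ov E\}$. Let
\[
\w{link}=p\wedge\neg\D Xp,\qquad
\w{cov}=\begin{cases}\neg p\wedge\neg\D Ep&\text{if }X=E,\\ \D{\ov E}p&\text{if }X=\ov E.\end{cases}
\]
A \emph{link} is an interval satisfying $\w{link}$, and $[x,y]$ \emph{jumps over} $z$ if $x<z<y$. For both choices of $X$, the following facts hold in every model.
\begin{compactenum}[(F1)]
\item At most one link ends at any given point.
\item If a link $[x,y]$ jumps over $z$, then $[z,y]$ satisfies $\w{cov}$.
\item If $[x,y]$ is the only $p$-interval ending at $y$, then it is a link, and $[z,y]$ satisfies $\w{cov}$ only if $x<z$.
\end{compactenum}
For a disjunction of labels $\beta$, we say that a node \emph{points to} $\beta$ if it satisfies $\Diamond(\w{link}\wedge\beta)$, and that it \emph{blocks} $\beta$ if it satisfies $\Box(\w{cov}\to\neg\beta)$. By (F2), no link ending at a $\beta$-node jumps over a node that blocks $\beta$.

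Links will join each transition to the next, and each increment to its decrement. By (F1), a decrement cannot receive both links. The second one therefore ends at a \emph{token} placed just before the decrement, and an \emph{anchor} placed just after it ensures that there is only one such token. The labels are $\w{step}(\delta,i)$, $\w{tok}(c,i)$, and $\w{anc}(i)$, for transitions $\delta$, counters $c$, and parities $i\in\{0,1\}$. Let $\Phi$ be the point formula stating that the current node has exactly one label and obeys the following rules.
\begin{compactenum}[(R1)]
\item A node $\w{step}(\delta,i)$ blocks all step labels. If $\delta=\w{halt}$, it satisfies $\neg\Diamond\top$. Otherwise it points to some $\w{step}(\delta',1-i)$ such that the source of $\delta'$ is the target of $\delta$.
\item A node $\w{tok}(c,i)$ blocks all step labels except those $\w{step}(\delta,i)$ where $\delta$ decrements $c$.
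\item A node $\w{anc}(i)$ blocks all step labels of parity $i$.
\item A node $\w{tok}(c,i)$ points to $\w{anc}(i)$ and blocks $\w{anc}(i)$.
\item A step with instruction $\w{inc}\,c$ points to $\w{tok}(c,0)\vee\w{tok}(c,1)$. A step with instruction $\w{ifz}\,c$ blocks this disjunction.
\end{compactenum}

\begin{lemma}\label{lem:phi}
(i) Suppose that $\Phi$ holds throughout a nonempty final segment $S$ of the nodes of a model, and that every node of $S$ is a step or is preceded by a step of $S$. Then the steps of $S$ spell a matched path.
(ii) For every matched path whose index set embeds into a member of $\C$, there is a model over a member of $\C$ in which all nodes satisfy $\Phi$ and the steps spell the path. Its first node, if there is one, is a step and is not the least point.
\end{lemma}

\begin{proof}
\textit{(i)} By (R1), each step other than $\w{halt}$ has a link to a step, and this link jumps over no step. A $\w{halt}$ step is the last node. So the steps $(s_j)_{j\in J}$ of $S$ spell a path $(\delta_j)_{j\in J}$, consecutive steps are joined by links, and every other node of $S$ lies between two consecutive steps. Let \emph{gap $j$} be the set of nodes between $s_{j-1}$ and $s_j$, and let $i$ be the parity of $s_j$.

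The link $[s_{j-1},s_j]$ jumps over all of gap $j$. By (R2), a token in this gap has a label $\w{tok}(c,i)$ such that $\delta_j$ decrements $c$. By (R3), the gap contains no $\w{anc}(i)$. Suppose that it contains two tokens $y<y'$. By (R4), $y$ has a link to a node $\w{anc}(i)$. This node lies after $s_j$, so the link jumps over $y'$, which blocks $\w{anc}(i)$. This is impossible, so each gap contains at most one token.

If $\delta_j$ increments $c$, choose by (R5) a link from $s_j$ to a token for $c$, and let $\mu(j)$ be the index of the gap of that token. Then $\mu(j)>j$ and $\delta_{\mu(j)}$ decrements $c$. Different positions choose different tokens by (F1), hence different gaps. The link jumps over all $s_l$ with $j<l<\mu(j)$, so none of these tests $c$, again by (R5).

\textit{(ii)} Take nodes $s_j$ with labels $\w{step}(\delta_j,j\bmod2)$ and edges from $s_j$ to $s_{j+1}$. Whenever $\delta_l$ increments $c$ and $\mu(l)=j$, insert a node $\w{tok}(c,j\bmod2)$ immediately before $s_j$ and a node $\w{anc}(j\bmod2)$ immediately after $s_j$. Add edges from $s_l$ to this token and from the token to this anchor. Each gap then holds at most one anchor, followed by at most one token.

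Apply Lemma~\ref{lem:graph}. Every node other than the first ends exactly one $p$-interval. By (F3), all edges are links, and a node blocks $\beta$ as soon as no edge into a $\beta$-node jumps over it. An edge into a step jumps only over the preceding gap, which gives (R1)--(R3). An edge into an anchor jumps only over one step, which gives (R4). Finally, (R5) holds because $\mu$ is a matching.
\end{proof}

\begin{lemma}\label{lem:undec}
For $X\in\{E,\ov E\}$ and $\C\in\{\N,\Z,\SD\}$, the problem $\Sat_1(\F{AX},\C)$ is undecidable, even for formulas whose only subformula headed by $\D X$ is $\D Xp$.
\end{lemma}

\begin{proof}
Take an automaton with $q_0$ and $F$ as above. Add an isolated state $q_f$ and a spare counter $c^*$. For each $q\in F$, add a copy $q'$ with the original outgoing transitions of $q$, and a \emph{detour} from $q$ to $q'$ through fresh states. The detour starts with $\w{ifz}\,c^*$ and then executes, for each original counter $c$ in turn,
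\[
(\w{dec}\,c;\ \w{inc}\,c^*)^*;\quad \w{ifz}\,c;\quad (\w{dec}\,c^*;\ \w{inc}\,c)^*;\quad \w{ifz}\,c^* .
\]
Let $R$ be the set of last transitions of the detours. We claim that the original automaton has a run from $(q_0,\bar0)$ visiting $F$ infinitely often iff the new one has a matched path that starts in $q_0$ and uses $R$ infinitely often.

Given such a run, keep $c^*$ at zero and insert an error-free detour at each visit to $F$. A detour empties every counter at some moment and then restores it. The new run is clean, so its path is matched by Lemma~\ref{lem:match}.

Conversely, such a matched path has a run from $\bar0$. In the part of a detour that handles $c$, no loop iteration or test decreases $c+c^*$, and $c^*=0$ at the last test. Hence a complete detour decreases no original counter. If a transition can lead from $v$ to $v'$, it can also lead from any smaller vector to $v'$. We can therefore delete the detours and obtain a run of the original automaton. Each detour is followed by an original transition out of a state of $F$, so this run visits $F$ infinitely often.

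Let $\w{start}$ be the disjunction of the step labels with source $q_0$, and let $\rho$ be that of the step labels with a transition in $R$. By Lemma~\ref{lem:phi}, the formula $\w{start}\wedge[U](\Phi\wedge\Diamond\rho)$ is satisfiable over $\C$ iff there is a matched path as in the claim.
\end{proof}

\section{EXPTIME-Completeness}\label{sec:exp}

The main part of this section is the algorithm of Theorem~\ref{thm:log}\textit{(i)}. By symmetry it suffices to treat \F{A\ov L}. We show that a model splits into $n^{O(2^k)}$ blocks, each of which is a single point or a region whose points can be duplicated freely. The algorithm enumerates short descriptions of the blocks and computes their contents as fixed points.

Fix an \F{A\ov L}-formula $\varphi$ of length $n\ge2$ with $k$ letters. A \emph{color} is a set of these letters, so there are $K=2^k$ colors. Let $S_A$ (resp., $S_L$) be the set of all $\psi$ such that $\D A\psi$ (resp., $\D{\ov L}\psi$) is a subformula of $\varphi$. Then $|S_A|+|S_L|\le n$.

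A \emph{type} is a triple $t=(a_t,l_t,l^+_t)$ with $a_t\subseteq S_A$ and $l_t,l_t^+\subseteq S_L$; there are at most $4^n$ types. For $l\subseteq S_L$, a color $c$, and a type $t$, let $\Tr(l,c,t)$ be the set of subformulas of $\varphi$ that come out true under the following rules: a letter is true iff it is in $c$, $\D A\psi$ is true iff $\psi\in a_t$, and $\D{\ov L}\psi$ is true iff $\psi\in l$. For a type $s$, we write $\Tr(s,c,t)$ for $\Tr(l_s,c,t)$. The color $c$ is \emph{legal} for $(s,t)$ if
\[
\Tr(s,c,t)\cap S_A\subseteq a_s\qquad\text{and}\qquad\Tr(s,c,t)\cap S_L\subseteq l^+_t .
\]

A \emph{labeling} of an order assigns a type $t(x)$ to each point and a color $c(x,y)$ to each interval, subject to the following conditions, where $\Tr(x,y)$ stands for $\Tr(t(x),c(x,y),t(y))$.
\begin{compactenum}[(T1)]
\item If $x<y$, then $c(x,y)$ is legal for $(t(x),t(y))$, and $l^+_{t(x)}\subseteq l_{t(y)}$.
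\item If $\psi\in a_{t(x)}$, then $\psi\in\Tr(x,y)$ for some $y>x$.
\item If $\psi\in l_{t(z)}$, then $\psi\in\Tr(x,y)$ for some $x<y<z$.
\end{compactenum}
The colors of a labeling define a model. By induction on subformulas, $\Tr(x,y)$ is exactly the set of subformulas true over $[x,y]$ in it: for a modal subformula, (T1) shows that truth implies membership, and (T2) or (T3) gives the converse.

Conversely, each model has a \emph{canonical} labeling. Its colors are given by the valuation, and $t(x)=(a(x),l(x),l^+(x))$. Here $a(x)$ collects the members of $S_A$ true over some interval starting at $x$, and $l(x)$ (resp., $l^+(x)$) collects the members of $S_L$ true over some interval ending before $x$ (resp., at or before $x$). Both $l(x)$ and $l^+(x)$ grow with $x$, and $l(x)=l^+(x-1)$.

\begin{definition}
An \emph{obstacle} is a pair $(l,g)$, where $l\subseteq S_L$ and $g$ maps colors to $S_A\cup\{*\}$. A type $s$ \emph{raises} it if $l_s=l$ and $g(c)\notin a_s$ for all $c$. A type $t$ \emph{hits} it if, for all $c$, the set $\Tr(l,c,t)$ contains $g(c)$ or a member of $S_L\setminus l_t^+$.
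\end{definition}

\begin{lemma}\label{lem:obst}
No color is legal for $(s,t)$ iff $t$ hits an obstacle raised by $s$. Moreover, the types in the canonical labeling of a model raise at most $b=(n+1)^{K+1}$ obstacles altogether.
\end{lemma}

\begin{proof}
If $t$ hits an obstacle raised by $s$, each color violates one of the two inclusions that define legality. Conversely, suppose that no color is legal. Choose $g(c)$ in $(\Tr(s,c,t)\cap S_A)\setminus a_s$ if this set is nonempty. Otherwise $c$ violates the second inclusion, and we put $g(c)=*$. Then $s$ raises $(l_s,g)$ and $t$ hits it. As for the bound, the sets $l(x)$ form a chain, so there are at most $n+1$ of them, and there are at most $(n+1)^K$ maps $g$.
\end{proof}

We can now describe the blocks. As in two-variable logic~\cite{GKV97}, the points that will not be duplicated are called kings.

\begin{definition}
A \emph{sketch} has positions $1,\ldots,m$, with $m\le5b$, each of one of two sorts.
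\begin{compactitem}
\item A \emph{king} $j$ has a type $t_j$. We put $C_j=\{t_j\}$ and $l_j=l_{t_j}$.
\item A \emph{crowd} $j$ has a set $l_j\subseteq S_L$ and a set $O_j$ of at most $b$ obstacles. We let $C_j$ be the set of types $(a,l_j,l_j)$ that raise only obstacles in $O_j$ and hit no obstacle in $O_j$.
\end{compactitem}
The sketch also specifies a color $c_{ij}$ for all kings $i<j$. It may be declared \emph{left-open} if position $1$ is a crowd, and \emph{right-open} if position $m$ is a crowd.
\end{definition}

The \emph{shape} of a sketch is $\Fin$, $\N$, $\Z^-$, or $\Z$, according as it is open on neither side, on the right only, on the left only, or on both sides.

Going from right to left, we define a set $W_j\subseteq C_j$ for each crowd $j$. A type $s$ is \emph{served at $j$ by} a set of types $Y$ if one can choose, for each king $i>j$, a color $d_i$ legal for $(s,t_i)$, with $d_i=c_{ji}$ when $j$ is a king, so that every $\psi\in a_s$ satisfies one of the following:
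\begin{compactitem}
\item $\psi\in\Tr(s,d_i,t_i)$ for some king $i>j$;
\item $\psi\in\Tr(s,c,t)$ for some $t$ that is in $Y$ or in $W_i$ for a crowd $i>j$, and some $c$ legal for $(s,t)$.
\end{compactitem}
The operator $\Gamma_j(Y)=\{s\in C_j: s\text{ is served at }j\text{ by }Y\}$ is monotone. We let $W_j$ be its greatest fixed point if $j=m$ and the sketch is right-open, and its least fixed point otherwise. The sketch is \emph{valid} if the following conditions hold.
\begin{compactenum}[(V1)]
\item Let $s\in C_i$ and $t\in C_j$, where $i<j$, or $i=j$ is a crowd. Then $l_s^+\subseteq l_t$, and some color is legal for $(s,t)$.
\item Each $c_{ij}$ is legal for $(t_i,t_j)$, and $\varphi\in\Tr(t_i,c_{ij},t_j)$ for some kings $i<j$.
\item For each king $j$, the type $t_j$ is served at $j$ by $\emptyset$. For each crowd $j$, $W_j\neq\emptyset$.
\item For each $j$ and each $\psi\in l_j$, either $\psi\in\Tr(t_h,c_{hi},t_i)$ for some kings $h<i<j$, or the sketch is left-open and $\psi\in\Tr(s,c,t)$ for some $s,t\in W_1$ and some $c$ legal for $(s,t)$.
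\end{compactenum}

\begin{lemma}\label{lem:complete}
Let $\C\in\{\Fin,\N,\Z^-,\Z\}$. If $\varphi$ is satisfiable over $\C$, then it has a valid sketch of shape $\C$.
\end{lemma}

\begin{proof}
Take the canonical labeling of a model of $\varphi$. Let $O(x)$ be the set of obstacles raised by the types of the points up to and including $x$. By (T1) and Lemma~\ref{lem:obst}, $t(y)$ hits no obstacle in $O(x)$ when $x<y$. A \emph{phase} is a maximal set of points on which $O$ and $l^+$ are constant. Both maps are monotone, so phases are convex and there are at most $b+n+1$ of them.

We select the following points as kings:
\begin{inparaenum}[\it (i)]
\item the least point of each phase that has one;
\item the endpoints of an interval satisfying $\varphi$;
\item for each $\psi\in S_L$, the endpoints of a $\psi$-interval with least possible right endpoint, if there is such an interval.
\end{inparaenum}
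The crowds are the maximal nonempty convex sets of other points. There are at most $b+3n+3\le2b$ kings, hence at most $5b$ positions. Kings keep their types and the colors between them. The sketch is declared open on the sides where the order is unbounded.

By strong discreteness, every phase except possibly the first has a least point. So each crowd $j$ lies within one phase, and we let $O_j$ and $l_j$ be the values of $O$ and $l^+$ on that phase. A point $y$ of the crowd is not least in its phase, so $y-1$ belongs to the same phase. Therefore
\begin{equation}\label{eq:crowd}
O(y-1)=O(y)=O_j\qquad\text{and}\qquad l(y)=l^+(y-1)=l^+(y)=l_j ,
\end{equation}
and it follows that $t(y)\in C_j$.

To prove (V1), choose points $x$ and $y$ at positions $i$ and $j$, with $x=y$ if $i=j$. Whether $i$ is a king or a crowd, $s$ raises only obstacles in $O(x)$, and $l_s^+=l^+(x)$. Likewise, $t$ hits no obstacle in $O(y-1)$, and $l_t=l^+(y-1)$. We have $O(x)\subseteq O(y-1)$ and $l^+(x)\subseteq l^+(y-1)$, by monotonicity if $i<j$ and by~\eqref{eq:crowd} if $i=j$. Lemma~\ref{lem:obst} now gives (V1). Condition (V2) holds by the choice of the kings.

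Next we show, by downward induction on $j$, that all types occurring in a crowd $j$ belong to $W_j$. For a point $x$ at position $j$, let $d_i$ be the actual color of the interval from $x$ to king $i$. By (T2) and the induction hypothesis, $t(x)$ is served at $j$ by the set of types that occur after $x$ at position $j$. If the crowd has a greatest point, a downward induction on its points puts their types in the least fixed point of $\Gamma_j$. Otherwise $j=m$, the sketch is right-open, and the set $Y$ of types occurring in the crowd satisfies $Y\subseteq\Gamma_m(Y)$. So $Y$ is contained in the greatest fixed point. The same choice of the $d_i$ shows that each king is served by $\emptyset$. This proves (V3).

Finally, let $\psi\in l_j$. If the right endpoints of the $\psi$-intervals have a least element, it precedes position $j$, and the kings selected for $\psi$ give (V4). Otherwise the order has no least point and some $\psi$-interval lies within the first crowd. The types of its endpoints are in $W_1$, which again gives (V4).
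\end{proof}

\begin{lemma}\label{lem:sound}
If $\varphi$ has a valid sketch of shape $\C$, then it is satisfiable over $\C$.
\end{lemma}

\begin{proof}
For a set of types $Y$, let $u(Y)$ be a sequence of points in which each type of $Y$ occurs $n$ times. Replace each king by one point of its type. If the sketch is right-open, replace position $m$ by $u(W_m)\,u(W_m)\cdots$. For every other crowd $j$, let $\emptyset=Y_0\subset Y_1\subset\cdots\subset Y_r=W_j$ be the iterates of $\Gamma_j$, and replace $j$ by
\[
u(Y_r)\,u(Y_{r-1})\cdots u(Y_1).
\]
If the sketch is left-open, extend position $1$ by the infinite \emph{prefix} $\cdots u(W_1)\,u(W_1)$. By (V3), the resulting order belongs to $\C$.

We color each interval when we consider its left endpoint. Let $x$ be a point of type $s$ at position $j$. By construction, $s$ is served at $j$ by a set $Y$ whose types all occur at least $n$ times after $x$ within position $j$. The types of $W_i$, for each crowd $i>j$, occur at least $n$ times within position $i$.

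Give the interval from $x$ to each king $i>j$ the color $d_i$. For each $\psi\in a_s$ not witnessed in this way, take $t$ and $c$ from the definition of serving, reserve a non-king point $y>x$ of type $t$, and give $[x,y]$ the color $c$. If $x$ is in the prefix, do the same for each $\psi\in S_L$ that belongs to $\Tr(s,c,t)$ for some $t\in W_1$ and some legal $c$, this time choosing $y$ in the next copy of $u(W_1)$. At most $n$ reservations are made for $x$, so they can use distinct points. Give all remaining intervals from $x$ any legal color, which exists by (V1).

Condition (T1) follows from (V1) and from the legality of all colors used, and (T2) holds by construction. Condition (T3) follows from (V4): the witness is either an interval between two earlier kings, or it recurs arbitrarily far to the left in the prefix. We have built a labeling, and $\varphi$ holds over an interval of its model by (V2).
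\end{proof}

A sketch can be written with $n^{O(K)}$ bits. Whether a type is served can be tested by trying at most $K^{5b}$ choices of colors, and each fixed point is reached in at most $4^n$ rounds. Hence all sketches can be enumerated and checked in time $2^{n^{O(K)}}$. For $\SD$ we allow all four shapes. This proves Theorem~\ref{thm:log}\textit{(i)}, and membership in EXPTIME for fixed $k$.

The matching lower bound combines Lemma~\ref{lem:graph} with the classical simulation of alternating machines~\cite{FL79}.

\begin{lemma}\label{lem:exphard}
$\Sat_1(\F A,\C)$ is {\rm EXPTIME}-hard for every $\C$.
\end{lemma}

\begin{proof}
Every language in EXPTIME is accepted by an alternating polynomial-space machine~\cite{CKS81}. We may assume that all its computations halt, and that each non-halting configuration has two successors, numbered $0$ and $1$. For a given input, encode configurations by polynomially many bits $z_i$, in such a way that bit $i$ of successor $j$ is given by a Boolean formula $\gamma_{ij}$ of polynomial size. Let $\w{init}$, $\w{rej}$, $\w{ex}$, and $\w{un}$ be Boolean formulas recognizing the initial, rejecting, existential, and universal configurations. With labels $z_i$, $\w{mv}_0$, and $\w{mv}_1$, take $\w{init}\wedge[U]\alpha$, where $\alpha$ is the conjunction of
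\begin{align*}
&\neg\w{rej},\qquad \w{ex}\to\textstyle\bigvee_j\Diamond(p\wedge\w{mv}_j),\qquad \w{un}\to\bigwedge_j\Diamond(p\wedge\w{mv}_j),\\
&\gamma_{ij}\to\Box(p\wedge\w{mv}_j\to z_i),\qquad \neg\gamma_{ij}\to\Box(p\wedge\w{mv}_j\to\neg z_i)\qquad\text{for all }i,j.
\end{align*}
Suppose that this formula holds at a node $x_0$. By induction on the remaining computation time, every reachable configuration carried by a node $x\ge x_0$ leads to acceptance, so the input is accepted. Conversely, an accepting computation tree, listed in preorder, is a finite ordered graph, and Lemma~\ref{lem:graph} turns it into a model of the formula.
\end{proof}

\section{NP-, NEXPTIME-, and EXPSPACE-Hardness}\label{sec:hard}

In this section we prove the remaining lower bounds, and then show that they cannot be obtained without letters unless the classes involved collapse to P. The NP case uses the familiar device of identifying a variable by its distance from a marked position (cf.~\cite{DS02}).

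\begin{lemma}\label{lem:np}
$\Sat_1(\F X,\C)$ is {\rm NP}-hard for every $X\in\{B,\ov B,E,\ov E,L,\ov L\}$ and every $\C$.
\end{lemma}

\begin{proof}
In a propositional formula with variables $v_1,\ldots,v_n$, replace each $v_i$ by
\[
\theta_i=\D X\bigl(p\wedge\D X^ip\wedge\neg\D X^{i+1}p\bigr).
\]
If the result is satisfiable, so is the original formula. For the converse, by symmetry let $X$ be $B$, $\ov B$, or $L$. For $0\le j\le n+1$, let $I_j$ be $[0,j+1]$, $[0,n+2-j]$, or $[-2j,-2j+1]$, respectively, translated so as to fit into an order of $\C$. Given a satisfying assignment, make $p$ true exactly over $I_0$ and over those $I_i$ for which $v_i$ is true. For $i\ge1$, the formula $\D X^ip$ holds over $I_j$ iff $i\le j$. Hence $\theta_i$ holds over $I_{n+1}$ iff $v_i$ is true.
\end{proof}

The next two reductions start from standard tiling problems~\cite{vEB97}. The input consists of a finite set $T$ of tiles, relations $H,V\subseteq T^2$, tiles $t_0,t_1$, and $n\ge1$ in unary. A tiling of a rectangle must put horizontally (resp., vertically) consecutive tiles in $H$ (resp., $V$). It is NEXPTIME-complete to decide whether the $2^n\times2^n$ square has a tiling with $t_0$ in the first cell of the first row. It is EXPSPACE-complete to decide whether some rectangle with $2^n$ columns has a tiling with $t_0$ in that cell and $t_1$ in the last cell of the last row.

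\begin{lemma}\label{lem:nexp}
For every $\C$, the problem $\Sat_1(\F{A\ov A},\C)$ is {\rm NEXPTIME}-hard. For every $\varepsilon>0$, so is satisfiability over $\C$ of the \F A-formulas $\varphi$ with at most $\varepsilon\log_2|\varphi|$ letters.
\end{lemma}

\begin{proof}
We use one label for each tile, and labels $b_0,\ldots,b_{2n-1}$ that give each node $x$ a number $N(x)<4^n$. The number $j+2^ni$ stands for column $j$ of row $i$. Bit $i$ of $N(x)+1$ is given by a short Boolean formula $b_i^+$ in the labels of $x$, and similarly for $N(x)+2^n$.

Let $\chi$ say that the current node has number $0$ and tile $t_0$, and that $[U]\alpha$ holds. Here $\alpha$ says that the node has exactly one tile and that, unless its number is $4^n-1$, it satisfies
\[
\Diamond p\wedge\bigwedge_i\Bigl(\bigl(b_i^+\to\Box(p\to b_i)\bigr)\wedge\bigl(\neg b_i^+\to\Box(p\to\neg b_i)\bigr)\Bigr).
\]
Thus $\chi$ yields an increasing sequence of nodes numbered $0,\ldots,4^n-1$. Their tiles form a tiling provided that all nodes $x<y$, from the current one onwards, satisfy two conditions:
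\begin{compactitem}
\item $x$ is in the last column, or $N(y)\ne N(x)+1$, or the tiles of $x$ and $y$ are in $H$;
\item $x$ is in the last row, or $N(y)\ne N(x)+2^n$, or the tiles of $x$ and $y$ are in $V$.
\end{compactitem}
Two numbers differ iff they differ in some bit. So each condition is a disjunction of at most $1+4n+|T|^2$ terms, each the conjunction of a property of $x$ and a property of $y$. Multiplying out, and repeating terms if necessary, we write the two conditions together as $\bigvee_{j<2^h}(\alpha_j(x)\wedge\beta_j(y))$. Here $2^h$ is polynomial in the size of the input, and $\alpha_j,\beta_j$ are Boolean combinations of labels. Consider
\begin{align}
&\chi\wedge[U]\,\Box\bigvee_{j<2^h}\bigl(\D{\ov A}\alpha_j\wedge\beta_j\bigr),\label{eq:pnl}\\
&\chi\wedge[U]\bigwedge_{j<2^h}\bigl((\Diamond\kappa_j\to\alpha_j)\wedge\Box(\kappa_j\to\beta_j)\bigr),\label{eq:rpnl}
\end{align}
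where the $\kappa_j$ are the $2^h$ complete conjunctions of literals over $h$ new letters.

Each formula forces the two conditions. For~\eqref{eq:rpnl}, note that every interval $[x,y]$ between nodes satisfies some $\kappa_j$, which forces $\alpha_j$ at $x$ and $\beta_j$ at $y$. Conversely, given a tiling, apply Lemma~\ref{lem:graph} to the directed path through its $4^n$ cells. No node is the least point, so the model satisfies~\eqref{eq:pnl}. To satisfy~\eqref{eq:rpnl}, choose a true term $j$ for each pair of nodes and make $\kappa_j$ true over their interval.

Formula~\eqref{eq:pnl} has one letter. Formula~\eqref{eq:rpnl} has $h+1$ letters, and we pad it with conjuncts $\top$ to length at least $2^{(h+1)/\varepsilon}$, which is still polynomial.
\end{proof}

\begin{lemma}\label{lem:expspace}
$\Sat_1(\F{AX},\C)$ is {\rm EXPSPACE}-hard for $X\in\{B,\ov B\}$ and every $\C$.
\end{lemma}

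\begin{proof}
Let $\sigma=\D X(p\wedge\w{node})$. A node satisfies $\Box(p\to\neg\sigma)$ iff it has at most one outgoing edge. Let $\w{in}$ be $\neg p\wedge\neg\sigma$ if $X=B$, and $\sigma$ if $X=\ov B$. If $[x,y]$ is the only edge from $x$, and $z>x$ is a node, then $[x,z]$ satisfies $\w{in}$ iff $z<y$. So $\Diamond(p\wedge\cdot)$ inspects the target of the edge, while $\Diamond(\w{in}\wedge\cdot)$ and $\Box(\w{in}\to\cdot)$ quantify over the nodes that it jumps over. As in the previous proof, polynomially many implications can copy labels, or an incremented binary number, to these nodes.

We use labels to give each node a column number below $2^n$, a tile, a \emph{shade} in $\Z/3\Z$, and two flags $\w{cell}$ and $\w{top}$. Nodes without the flag $\w{cell}$ are called \emph{copies}. A \emph{corner} is a cell in column $2^n-1$ with the flag $\w{top}$. A formula of polynomial size expresses the following requirements on the current node and all later ones.
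\begin{compactenum}[(C1)]
\item The current node is a cell in column $0$ with tile $t_0$. Each node has exactly one tile, exactly one shade, and at most one outgoing edge.
\item There is a corner. Each corner has tile $t_1$ and is followed by no node.
\item Each cell $x$ that is not a corner has an edge to a cell $y$ in the next column modulo $2^n$. If $x$ is in column $2^n-1$, the shade of $y$ is that of $x$ plus one. Otherwise $x$ and $y$ agree on shade and $\w{top}$, and their tiles are in $H$.
\item The edge in (C3) jumps over at least one node. Every node that it jumps over is a copy that agrees with $x$ on column, tile, shade, and $\w{top}$.
\item Each copy of shade $s$ without $\w{top}$ has an edge to a cell of shade $s+1$ in the same column. Their tiles are in $V$, and the edge jumps over no node of shade $s+2$.
\end{compactenum}

Suppose that these requirements hold. By (C2) and strong discreteness, they concern finitely many nodes. By (C3) and (C4), each cell but the last has its edge to the next cell. So the cells form complete rows $0,\ldots,h$ that respect $H$. By (C2), only row $h$ carries $\w{top}$. The cell in column $j$ of a row $i<h$ is followed by a copy. The edge of this copy ends in column $j$ of a row $i'>i$ with $i'\equiv i+1\pmod3$. If $i'\ge i+4$, the edge would jump over row $i+2$, against (C5). Hence $i'=i+1$, and the rows respect $V$.

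Conversely, given a tiling, list its cells row by row, with a copy after each cell but the last. Give row $i$ the shade $i\bmod3$, and mark the last row with $\w{top}$. Join each cell to the next, and each copy outside the last row to the cell above its original. This finite graph satisfies (C1)--(C5), and Lemma~\ref{lem:graph} applies.
\end{proof}

\begin{lemma}\label{lem:zero}
$\Sat_0(\mathcal F,\C)$ is in {\rm P} for every fragment $\mathcal F$ in Table~\ref{tab:main} and every $\C$.
\end{lemma}

\begin{proof}
Eliminate $\D L$ and $\D{\ov L}$, and fix one of the classes $\Fin,\N,\Z^-,\Z$. Let $u$ and $v$ denote the least and the greatest point, omitting whichever does not exist. We claim that a letter-free formula of modal depth $d$, evaluated over $[x,y]$, is equivalent to a Boolean combination of inequalities $r-s\ge i$, with $r,s\in\{u,x,y,v\}$ and $|i|=O(d^2)$.

Let $e_h(d)$ bound $|i|$ in the inequalities that mention exactly $h$ of $x,y$, with $e_h(0)=0$. Each modality has the form $\exists z(\gamma\wedge\psi)$. Here $\gamma$ is a conjunction of inequalities with constants $0$ or $1$, and $\psi$ mentions only one of $x,y$. Pass to disjunctive normal form, noting that a negation changes $|i|$ by at most one. Then eliminate $z$ by comparing each of its lower bounds with each of its upper bounds. If one bound mentions $x$ and the other $y$, then one of them comes from $\gamma$. We can therefore take
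\begin{gather*}
e_2(d+1)=e_2(d)+2,\qquad e_1(d+1)=e_1(d)+e_2(d)+2,\\
e_0(d+1)=\max\{e_0(d)+1,\ 2e_1(d)+2\},
\end{gather*}
which proves the claim.

So, for some $\tau=O(d^2)$, the truth of each subformula depends only on the distances $x-u$, $y-x$, and $v-y$, truncated at $\tau$. We compute its $O(\tau^3)$ truth values bottom-up. Each value is computed on a representative whose distances are at most $\tau$, and it suffices to try the points $z$ within distance $\tau$ of $[x,y]$.
\end{proof}

Theorem~\ref{thm:log}\textit{(ii)} follows from Lemma~\ref{lem:nexp} by inclusion of fragments and mirroring. In the same way, the lower bounds of Theorem~\ref{thm:main} follow from Lemmas~\ref{lem:undec} and~\ref{lem:exphard}--\ref{lem:expspace}. Its upper bounds are those of~\cite{SD12}, of Theorem~\ref{thm:log}\textit{(i)}, and of Lemma~\ref{lem:zero}.

\section{Bounded-Letter Fragments over $\N$}\label{sec:nat}

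Over $\N$, a fragment and its mirror image may behave differently. By Theorem~2 of~\cite{SD12}, the third column of Table~\ref{tab:main} remains correct over $\N$, except that \F{\ov AB}, \F{\ov A\,\ov B}, and \F{\ov AB\ov B} are decidable and non-primitive recursive. This difference is already visible with one letter.

\begin{theorem}\label{thm:nat}
Let $\mathcal F$ be a fragment in Table~\ref{tab:main} and let $k\ge1$ be fixed. If $\mathcal F$ is \F{\ov AB}, \F{\ov A\,\ov B}, or \F{\ov AB\ov B}, then $\Sat_k(\mathcal F,\N)$ is decidable and not primitive recursive. Otherwise its status is given by the last column of the table. In all cases, $\Sat_0(\mathcal F,\N)$ is in {\rm P}.
\end{theorem}

The results of Sections~\ref{sec:exp} and~\ref{sec:hard} hold over both $\N$ and $\Z^-$, so they settle the first four rows of the table and the letter-free case. Lemma~\ref{lem:undec} covers the nine fragments that contain \F{AE} or \F{A\ov E}. The remaining nine contain \F{\ov AB} or \F{\ov A\,\ov B}, and all but the three named in the theorem can also express $\D L$. After mirroring, the theorem therefore follows from the next two lemmas.

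\begin{lemma}
For $X\in\{E,\ov E\}$, the problem $\Sat_1(\F{AX},\Z^-)$ is not primitive recursive.
\end{lemma}

\begin{proof}
Whether some finite incrementing run leads from $(q_0,\bar0)$ to a state in $F$ cannot be decided in primitive recursive time~\cite[Theorem~2.9]{DL09}. Add a fresh state $q_f$, a decrementing transition from each state of $F$ to $q_f$, and a decrementing loop on $q_f$ for each counter. Decrements are always enabled, so a run reaching $F$ extends to a clean run ending in $(q_f,\bar0)$. By Lemma~\ref{lem:match}, $F$ is reachable iff there is a finite matched path starting in $q_0$. In $\Z^-$, only finitely many points follow any given one. By Lemma~\ref{lem:phi}, such a path therefore exists iff $\w{start}\wedge[U]\Phi$ is satisfiable over $\Z^-$.
\end{proof}

In the \emph{lossy} semantics, counters may decrease spontaneously before and after each instruction. Mayr~\cite{Mayr03} proved that structural termination is undecidable: given an automaton and a state $q_0$, one cannot decide whether there is an infinite lossy run from $(q_0,v)$ for some $v$. This problem is also the source of the reductions over $\N$ in~\cite{SD12,MPS10}.

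\begin{lemma}
For $X\in\{E,\ov E\}$, the problem $\Sat_1(\F{AX\ov L},\Z^-)$ is undecidable.
\end{lemma}

\begin{proof}
Reverse all transitions of the given automaton and exchange $\w{inc}$ with $\w{dec}$. Let $R$ be the resulting set of transitions. The lossy runs of the original automaton, read backwards, are exactly the incrementing runs over $R$. Add a fresh state $q_f$, a decrementing transition from $q_0$ to $q_f$, and a decrementing loop on $q_f$ for each counter.

An infinite lossy run from $q_0$ can be reversed and extended to a clean run ending in $(q_f,\bar0)$. By Lemma~\ref{lem:match}, this gives a matched path indexed by $\Z^-$ that uses $R$ infinitely often. Conversely, no transition leads from $q_f$ to an original state. So any such path consists of a left-infinite sequence over $R$ ending in $q_0$, followed by finitely many new transitions. It has a run by Lemma~\ref{lem:match}, and the part of this run over $R$, read backwards, is an infinite lossy run from $q_0$.

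Let $\rho$ be the disjunction of the step labels with a transition in $R$. Over $\Z^-$, the formula
\[
[\ov L]\bigl(\Box\Phi\wedge\D{\ov L}(\w{node}\wedge\rho)\bigr)
\]
says that every node satisfies $\Phi$ and that $\rho$-nodes occur arbitrarily far to the left. By Lemma~\ref{lem:phi}, it is satisfiable iff a matched path of the required form exists.
\end{proof}

\end{document}
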